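# Bounded Persistence Restores $\sqrt{NT}$ Regret in Adversarial Combinatorial Bandits with Non-linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $K$ of $N$ arms in each of $T$ periods and observes a noisy non-linear function of their total value. Chen, Han and Wang (2021) proved that adversarial values force regret $\Theta(\sqrt{N^KT})$, and asked what happens if the adversary must keep its values fixed for $M$ periods at a time. We show that for every smooth link function with positive derivative, the minimax regret is $\Theta(\sqrt{NT})$ as soon as $M$ exceeds a threshold independent of $N$ and $T$. For the multinomial logit link, both the threshold and the constant in the upper bound are polynomial in $K$. The algorithm is efficient and does not need to know the link. It also gives the minimax regret $\Theta(\min\{T,\sqrt{NT}+V,\sqrt{N^KT}\})$ for non-polynomial links and arbitrary value sequences of total variation $V$. Finally, we show that $M$ must be nearly linear in $N$ if the learner cannot adapt within an epoch, or if the products in an assortment problem have unequal profits.

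## 1 Introduction

We consider combinatorial bandits with $N$ arms and $T$ periods. In period $t$ the arms have hidden values $v_t\in[0,1]^N$. The learner plays a set $A_t$ of $K$ distinct arms and observes one number $r_t\in[0,1]$ with conditional mean $g(v_t(A_t))$. Here $v(A)=\sum_{i\in A}v_i$, and $g$ is a link function. The regret is

$$\max_{|S^\star|=K}\ \mathbb E\sum_{t=1}^T\big[g(v_t(S^\star))-g(v_t(A_t))\big].\tag{1}$$

The leading example is $g(x)=x/(1+x)$, the probability of a sale under the multinomial logit (MNL) model.

With fixed values, MNL bandits have regret $\widetilde O(\sqrt{NT})$ (Agrawal et al., 2019). With adversarial values, Chen, Han and Wang (2021) showed that every smooth non-polynomial link has minimax regret $\Theta_{g,K}(\min\{T,\sqrt{N^KT}\})$. This is the rate obtained by treating every subset as a separate arm. They left open the territory between these two results, and proposed a model for it in which the adversary chooses one value vector for each *epoch* of $M$ periods.

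**Question 1.** How long must adversarial values persist before regret $\sqrt{\mathrm{poly}(N,K)\,T}$ becomes attainable?

One might expect that $M$ must be comparable to $N$. A much shorter epoch lets the learner touch only a small fraction of the arms, and the next epoch may be unrelated to it. We show that a bounded epoch length is enough.

### 1.1 Our results

Theorems 1 and 2 can be summarized as follows.

**Corollary 1 (Informal).** *Let $g$ be smooth with $g'>0$.*

1. *There is a threshold $M_0$, depending only on $g$ and $K$, such that the minimax regret is $\Theta_{g,K}(\min\{T,\sqrt{NT}\})$ for every epoch length $M\ge M_0$.*
2. *Suppose instead that there are no epochs, and the values form an arbitrary fixed sequence with $\sum_t\|v_{t+1}-v_t\|_\infty\le V$. If $g$ is not a polynomial, the minimax regret is*
$$\Theta_{g,K}\big(\min\{T,\ \sqrt{NT}+V,\ \sqrt{N^KT}\}\big).$$

In the first statement the adversary may replace the entire vector $\Omega_{g,K}(T)$ times. The second statement gives the whole interpolation between the stochastic case $V=0$ and the adversarial case $V=T$. For example, $\sqrt{NT}$ arbitrary changes at unknown times do not increase the order of the regret. Neither statement has a logarithmic gap.

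### 1.2 Dynamic assortment optimization

In the MNL model, a customer who is offered $A$ buys $i\in A$ with probability $v_i/(1+v(A))$, and otherwise buys nothing. The seller sees the choice. With known profits $p_i\in[0,1]$, the expected reward is

$$R(A,v)=\frac{\sum_{i\in A}p_iv_i}{1+v(A)}.$$

Unit profits give the link $x/(1+x)$. The answer to Question 1 depends on whether the profits are equal.

**Corollary 2.** *With unit profits, epochs of length $\mathrm{poly}(K)$ allow regret $\mathrm{poly}(K)\sqrt{NT}$, even if the seller sees only whether a sale occurred.*

**Corollary 3.** *With arbitrary profits, epochs of length $N\,\mathrm{poly}(K,\log NT)$ allow regret $\mathrm{poly}(K,\log NT)\sqrt{NT}$. With just two profit levels, $M\le N/(96K)$ and $T\ge N^K$, the minimax regret is $\Omega_K(\sqrt{(N/M)^{K-1}T})$.*

These follow from Theorems 1 and 3.

### 1.3 Proof techniques

The lower bound for $M=1$ hides a correlation among the arms of one set. Our algorithm never looks for this correlation. Instead, it earns enough within each epoch to offset whatever the correlation could be worth.

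If the values fluctuate by a small amount $h$, non-linearity can hide a gain of order $h^2$. A short noisy local search gains a large multiple of $h^2$ by favouring arms that are currently good. Large fluctuations need a one-sided version of this comparison, because a very bad arm creates a large quadratic error but offers little to exploit.

The resulting statement is Lemma 1. Starting from marginals $x$, a search of bounded length produces a vector $G$ such that, for every comparator $S^\star$,

$$\text{expected regret in the block}\ \le\ \langle \mathbb EG,\mathbf 1_{S^\star}-x\rangle.$$

The left side includes the cost of searching, and the inequality has no additive error. What remains is online linear optimization in dimension $N$.

Two settings show when this mechanism is unavailable.

- If all sets of an epoch must be chosen in advance, fluctuations cannot be exploited. The regret is then at least of order $\sqrt{N^KT/M^{K-1}}$ for large $T$ (Theorem 4).
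- With unequal profits, products whose profit equals the typical revenue can fluctuate widely while barely affecting the reward. They can conceal a correlation without giving the learner a comparable gain (Theorem 3).

### 1.4 Other related works

The closest work is Chen, Han and Wang (2021). We use their epoch model, and their hard distribution in the lower bound of Theorem 2. Cesa-Bianchi and Papini (2026) prove a similar exponential lower bound under winner feedback by planting a parity. Parities also underlie our lower bounds in Theorems 3 and 4.

Earlier guarantees for changing MNL parameters become linear in $T$ in the regime of Theorem 1. Chen, Krishnamurthy and Wang (2019) obtain $\widetilde O_K(\sqrt{NT}+\epsilon T)$ when all but an $\epsilon$ fraction of customers follow one fixed model. Foussoul, Goyal and Gupta (2023) obtain $\widetilde O_K(\min\{\sqrt{NLT},\sqrt{NT}+(NV)^{1/3}T^{2/3}\})$ with $L$ changes and variation $V$. Their bound allows unequal profits and is for the stronger dynamic benchmark. For variation budgets in bandits, see Besbes, Gur and Zeevi (2014). Kwon et al. (2022) study episodes drawn from a fixed finite mixture of reward models.

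Efficient algorithms for adversarial non-linear rewards usually compete with a fraction of the optimum (Pasteris et al., 2024; Quinn and Aggarwal, 2026). Bounding non-linear regret by an estimable linear function is the linearization approach of Pedramfar and Aggarwal (2024) and Quinn and Aggarwal (2026). Lemma 1 has this form, with approximation factor one and with exploration already paid for. The idea that selecting among a few probed actions can cancel second-order regret terms appears in Bhaskara et al. (2023). Our proposal weights are those of Sampford (1967) sampling, and our outer algorithm uses a two-sided form of the square-root regularizer of Audibert and Bubeck (2009).

### 1.5 Notations

We write $\mathbf 1_A$ for the indicator vector of $A$, $e_i$ for a coordinate vector, and $S+i-j$ for $(S\cup\{i\})\setminus\{j\}$. The letter $C$ denotes absolute constants. Subscripts in $O,\Omega,\Theta$ list the parameters on which constants may depend, and a tilde hides factors polylogarithmic in $NT$. We use the standard inequalities $\int(\sqrt{dP}-\sqrt{dQ})^2\le D_{\rm KL}(P\|Q)\le\chi^2(P\|Q)$.

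## 2 Problem formulation and results

Throughout, $2\le K\le N/2$. For an integer $B\ge K$, a twice continuously differentiable function $g:[0,K]\to[0,1]$ is **$B$-regular** if

$$1/B\le g'\le B,\qquad |g''|\le B.$$

Every $C^2$ link with positive derivative is regular for some $B$. The MNL link is $(K+1)^2$-regular. Minimax regrets for a link $g$ refer to Bernoulli feedback, although the upper bounds we prove for them allow any feedback in $[0,1]$ with the correct conditional mean.

We use two models.

- In the **epoch model**, $M$ divides $T$. At the start of each epoch the adversary chooses a vector, using all earlier history, and keeps it for $M$ periods. The learner sees feedback after every period. The minimax value of (1) is $\mathfrak R^{\rm ep}(M)$.
- In the **variation model**, the sequence is fixed before play and satisfies $\sum_{t<T}\|v_{t+1}-v_t\|_\infty\le V$. The minimax regret is $\mathfrak R^{\rm var}(V)$.

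**Theorem 1.** *For every $B$ there is $M_0\le B^{C}$ such that, for every $B$-regular $g$ and every $M\ge M_0$,*

$$\Omega_{g,K}\big(\min\{T,\sqrt{NT}\}\big)\ \le\ \mathfrak R^{\rm ep}(M)\ \le\ \min\{T,B^{C}\sqrt{NT}\}.$$

**Theorem 2.** *Let $g$ be $B$-regular. In the variation model, an algorithm that does not know $V$ has regret at most $B^C(\sqrt{NT}+V)$.*

*Suppose also that $g\in C^K([0,K])$. Let $d$ be the degree of $g$ if it is a polynomial of degree less than $K$, and let $d=K$ otherwise. Then*

$$\mathfrak R^{\rm var}(V)=\Theta_{g,K}\big(\min\{T,\ \sqrt{NT}+V,\ \sqrt{N^dT}\}\big),$$

*except that for $d<K$ the last term in the upper bound carries a factor $\sqrt{\log N}$.*

**Remark 1.** The algorithm uses $g$ only through $B$. The upper bound of Theorem 1 therefore holds even if the adversary picks a new, unknown $B$-regular link in every epoch. The absolute exponent $C$ in our proof is large, and we have not tried to optimize it.

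**Remark 2.** The only optimization performed is a separable convex program with one linear constraint, which bisection solves efficiently. By contrast, finding the best fixed set is NP-hard. For the MNL link and the edge indicator vectors of a $D$-regular graph, a set spanning $e$ edges earns $DK/2-e/3$ in total. There is no conflict, because the learner's sets depend on the epoch.

**Remark 3.** Some lower bound on $g'$ is needed. Suppose $g$ equals a constant in $(0,1)$ on $[0,K-1]$ and increases continuously afterwards. Then Lemma 2 below, applied to multiples of $\mathbf 1_U$ with $|U|=K$, gives regret $\Omega_{g,K}(\min\{T,\sqrt{N^KT}\})$ even for constant values.

Let $\mathfrak R^{\rm mnl}(M)$ be the minimax regret in the epoch model with reward $R(A,v)$, choice feedback and worst-case known profits.

**Theorem 3.** *Let $\Lambda=64K^4\lceil\log_2(NT)\rceil$. For every $M$,*

$$\mathfrak R^{\rm mnl}(M)\le C\Lambda^{3/2}\sqrt{NT\max\{1,4\Lambda N/M\}^{K-1}}.$$

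*For $M\le N/(96K)$,*

$$\mathfrak R^{\rm mnl}(M)\ge \frac{144^{1-K}}{180}\min\left\{\frac T{\sqrt M},\ \sqrt{T\Big(\frac N{2KM}\Big)^{K-1}}\right\}.$$

Call a learner *batched* if it chooses all sets of an epoch before seeing any feedback from that epoch.

**Theorem 4.** *Let $M\le N/(2K)$, and suppose $g\in C^K([0,K])$ is not a polynomial of degree less than $K$. Every batched learner has worst-case regret*

$$\Omega_{g,K}\big(\min\{T,\sqrt{N^KT/M^{K-1}}\}\big),$$

*even if it observes the exact values of the arms it plays. For the MNL model with choice feedback, this is the batched minimax rate up to logarithmic factors, for fixed $K$.*

### 2.1 Upper bounds

The following lemma is the main step. It is proved in Section 3.

**Lemma 1.** *For every $B$ there are $M_0,H\le B^C$ and a procedure with the following properties. Its inputs are an integer $\ell\in[M_0,2M_0)$ and a vector $x\in(0,1)^N$ with $\sum_kx_k=K$. It plays $\ell$ periods and returns $G\in\mathbb R^N$.*

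*Let $g$ be $B$-regular, and let $v_1,\dots,v_\ell$ be fixed before the procedure starts. Put $\omega=\sum_{t<\ell}\|v_{t+1}-v_t\|_\infty$ and $y_k=x_k(1-x_k)$. Then for every $k$,*

$$|G_k|\le H/y_k,\qquad \mathbb EG_k^2\le H^2/y_k,\qquad |\mathbb EG_k|\le H,\tag{2}$$

*and for every $K$-set $S^\star$,*

$$\mathbb E\sum_{t=1}^{\ell}\big[g(v_t(S^\star))-g(v_t(A_t))\big]\le\langle\mathbb EG,\mathbf 1_{S^\star}-x\rangle+H\omega.\tag{3}$$

**Proof of the upper bounds in Theorems 1 and 2.** Since the regret is at most $T$, we may assume $T>\max\{N,M_0\}$. Split time into blocks with lengths in $[M_0,2M_0)$. In the epoch model, split each epoch separately, so that $\omega=0$ in every block. In the variation model, the values of $\omega$ sum to at most $V$.

Let $\mathcal X$ be the convex hull of the indicators of $K$-sets, and put

$$\mathcal X'=\Big(1-\frac NT\Big)\mathcal X+\frac KT\mathbf 1,\qquad \Phi(x)=-\sum_k\sqrt{x_k(1-x_k)},\qquad\eta=\frac1{34H\sqrt T}.$$

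On $\mathcal X'$ we have $y_k\ge1/(2T)$ and $\sum_k\sqrt{y_k}\le\sqrt{KN}$. In block $\tau$, run the procedure of Lemma 1 at

$$x^\tau=\arg\max_{x\in\mathcal X'}\Big\{\eta\sum_{\tau'<\tau}\langle G^{\tau'},x\rangle-\Phi(x)\Big\},$$

and call its output $G^\tau$. Let $D_\Phi$ be the Bregman divergence of $\Phi$. The follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) states that for every $x^\star\in\mathcal X'$,

$$\sum_\tau\langle G^\tau,x^\star-x^\tau\rangle\le\frac{\sqrt{KN}}\eta+\frac1\eta\sum_\tau\Big[\eta\langle G^\tau,x^{\tau+1}-x^\tau\rangle-D_\Phi(x^{\tau+1},x^\tau)\Big].$$

The contribution of coordinate $k$ to a bracket is a concave function of its displacement $z$, and vanishes at $z=0$. The second derivative of $\Phi$ in that coordinate is $1/(4y_k^{3/2})$, and $y_k$ at most doubles over $|z|\le y_k$. On this interval the contribution is therefore at most

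$$\eta G_kz-\frac{z^2}{24y_k^{3/2}}\le6\eta^2G_k^2y_k^{3/2}.$$

At $z=\pm y_k$ the left side is at most $\eta H-\sqrt{y_k}/24\le0$. By concavity, the contribution is non-positive outside the interval. Using (2) conditionally on the start of each block gives

$$\mathbb E\sum_\tau\langle G^\tau,x^\star-x^\tau\rangle\le(\eta^{-1}+6\eta H^2T)\sqrt{KN}\le35H\sqrt{KNT}.$$

Take $x^\star=(1-N/T)\mathbf 1_{S^\star}+(K/T)\mathbf 1$, so that $\|x^\star-\mathbf 1_{S^\star}\|_1\le2KN/T$. By (2) and (3), the regret is at most $35H\sqrt{KNT}+2KHN$ in the epoch model. The variation model adds $HV$. Since $N\le\sqrt{NT}$, these are the claimed bounds.

For the remaining term in Theorem 2, use Propositions 1 and 2 of Chen, Han and Wang (2021). For arbitrary sequences, they give regret $O(\sqrt{N^KT})$ for every link, and $O_{g,K}(\sqrt{N^dT\log N})$ for a polynomial of degree $d$. ∎

**Proof of the upper bounds in Theorems 3 and 4.** If $M<\Lambda$, play one set throughout each epoch, using the minimax algorithm of Audibert and Bubeck (2009) over all $K$-sets. Its regret is $O(\sqrt{MN^KT})$, which suffices.

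Otherwise let $L=\lceil\log_2(NT)\rceil$ and $m=\min\{N,\lfloor M/\Lambda\rfloor\}$. Split each epoch into stages with lengths in $[\Lambda m,2\Lambda m)$. We run exponential weights over $K$-sets, with one update per stage. Let $q$ be the current distribution and $\ell$ the length of the stage.

*Clusters.* Partition the products into $\lceil N/m\rceil$ groups of size at most $m$. Classify each $K$-set by the multiset of groups containing its elements. There are at most $\lceil N/m\rceil^K$ classes, and each involves at most $Km$ products.

Consider a subfamily of one class with $q$-mass $w$. While there is a product for which the remaining sets containing it have mass in $(0,w/(2Km))$, delete those sets. The deleted mass is less than $w/2$. Call the surviving family a *cluster*. Every product occurring in a cluster $\mathcal B$ has marginal at least $1/(2Km)$ under $q(\cdot\mid\mathcal B)$.

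Apply this operation to each class and then repeatedly to the deleted sets, $L$ times in all. We obtain at most $L\lceil N/m\rceil^K$ disjoint clusters, and a leftover family of mass at most $1/T$.

*Play.* Draw one part $\mathcal B$ of this partition with probability $q(\mathcal B)$. Throughout the stage, offer independent draws from $q(\cdot\mid\mathcal B)$. Each offered set then has law $q$.

In each period, designate a uniformly random offered product $i$. If the customer chooses $i$ or the no-purchase option $0$, record the choice as a *coin for $i$*. Given which products receive coins in which periods, the coins are independent, and a coin for $i$ equals $i$ with probability $v_i/(1+v_i)$.

Let $D=2KL$. A product of the chosen cluster receives a coin with probability at least $1/(4K^3m)$ per period, so its expected number of coins is at least $8D$. By Chernoff's bound, it receives fewer than $D$ coins with probability at most $e^{-D}\le1/(NT)$.

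*Estimation.* For each $S$ in the chosen cluster, run the following Barker (1965) chain on $S\cup\{0\}$ for $D$ steps, starting at $0$. Pick $i\in S$ uniformly. If the current state is $0$ or $i$, replace it by a coin for $i$ not yet used by this chain.

The chain is reversible with respect to the MNL choice law of $S$. From every state it moves to $0$ with probability at least $1/(2K)$. Its final law is thus within $e^{-L}\le1/T$ of the choice law in total variation. Let $\widehat R(S)$ be the profit of the final state, or $0$ if the coins run out. Its bias is at most $2/T$.

Use the non-negative loss estimate $\ell(1-\widehat R(S))\mathbf 1\{S\in\mathcal B\}/q(\mathcal B)$, and use $0$ for leftover sets. Its mean exceeds the comparator's loss by at most $2\ell/T$. Its $q$-averaged mean falls short of the learner's loss by at most $3\ell/T$. Its $q$-averaged second moment is at most $\ell^2L\lceil N/m\rceil^K$. The exponential weights inequality bounds the regret by

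$$5+\frac{KL}\eta+\eta\Lambda mTL\lceil N/m\rceil^K.$$

Optimize $\eta$, and use $m\lceil N/m\rceil\le2N$ and $\lceil N/m\rceil\le\max\{1,4\Lambda N/M\}$. This proves the upper bound in Theorem 3. When $M\le\Lambda N$, every epoch is a single stage. The learner is then batched, which proves the upper bound in Theorem 4. ∎

### 2.2 Lower bounds

Each proof averages over a hidden set $U$, so it suffices to consider deterministic learners. Let $P_U$ and $P_0$ be laws of the observations, and let $\phi_U\in[0,1]$ be functions of the observations. Pinsker's and Jensen's inequalities give

$$\operatorname{avg}_U\mathbb E_U\phi_U\le\operatorname{avg}_U\mathbb E_0\phi_U+\sqrt{\tfrac12\operatorname{avg}_UD_{\rm KL}(P_0\|P_U)}.\tag{4}$$

We first record the counting argument used by Chen, Han and Wang (2021).

**Lemma 2.** *Let $1\le d\le K$ and $p\in(0,1)$. There is $c_0=c_0(p,K)>0$ such that the following holds whenever $0<\Delta\le c_0\min\{1,\sqrt{N^d/T}\}$. If $U$ is a uniform $d$-set and the feedback is Bernoulli with conditional mean $p+\Delta\mathbf 1\{U\subseteq A_t\}$, then the expected number of periods with $U\not\subseteq A_t$ is at least $T/4$.*

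**Proof.** Let $P_0$ correspond to constant mean $p$, and let $\phi_U$ be the fraction of periods with $U\subseteq A_t$. Then $\operatorname{avg}_U\phi_U\le(K/N)^d\le1/2$. For $\Delta\le(1-p)/2$, the chain rule bounds the average divergence by $2\Delta^2T(K/N)^d/(p(1-p))$. This is at most $1/8$ for small $c_0$. Now apply (4). ∎

**Proof of the lower bounds in Theorems 1 and 2.** Take the constant vector $v=\frac12\mathbf 1+\delta\mathbf 1_U$ with $|U|=1$. Any gap $\Delta\le1/(2B)$ is produced by some $\delta\le1/2$. Lemma 2 gives regret $\Omega_{g,K}(\min\{T,\sqrt{NT}\})$ in both models. This proves Theorem 1, and Theorem 2 for $d=1$.

For $d\ge2$, it remains to prove a bound of order $\min\{T,V,\sqrt{N^dT}\}$. Lemma 2 of Chen, Han and Wang (2021) states the following. If $g\in C^d([0,K])$ is not a polynomial of degree less than $d$, there are $x_0\in[0,1]$, $\gamma>0$ and an exchangeable random vector $X\in[0,1]^d$ such that

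$$\mathbb E\,g\big(X_1+\dots+X_l+(K-l)x_0\big)=g(Kx_0)+\gamma\mathbf 1\{l=d\},\qquad 0\le l\le d.$$

If $x_0$ were $0$ or $1$, the case $l=1$ and strict monotonicity would force $X\equiv x_0\mathbf 1$, contradicting $\gamma>0$. Hence $g(Kx_0)\in(0,1)$.

Let $\delta=c\min\{1,V/T,\sqrt{N^d/T}\}$, where $c=c(g,K)\le\gamma/32$ is small enough for Lemma 2 to apply with $\Delta=\gamma\delta$. If $\delta T<1$, the bound from the first paragraph suffices. Otherwise, start from $v_t\equiv x_0\mathbf 1$. Independently in each period, with probability $\delta$, replace the coordinates in $U$ by a fresh copy of $X$. By Lemma 2, the average regret against a $K$-set containing $U$ is at least $\gamma\delta T/4$.

Let $Z$ be the number of modified periods. The variation is at most $2Z$, and the regret is at most $Z$. Sequences that violate the budget therefore contribute at most

$$\mathbb E[Z\mathbf 1\{Z>V/2\}]\le\frac{2\,\mathbb EZ^2}V\le\frac{4(\delta T)^2}V\le\frac{\gamma\delta T}8.$$

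Some sequence within the budget has regret at least $\gamma\delta T/8$. ∎

**Proof of the lower bound in Theorem 3.** Put $d=K-1$. Product $N$ has profit $1$, and all other products have profit $1/3$. In every epoch, draw fresh independent fair bits $z_1,\dots,z_{N-1}$. Set $v_i=z_i$ for $i<N$ and $v_N=\frac12+\epsilon s$, where $s\in\{\pm1\}$. Under $P_0$, the sign $s$ is fair and independent. Under $P_U$, for a $d$-set $U\subseteq[N-1]$, it equals $(-1)^{z(U)}$. Define

$$\gamma=\mathbb E\frac{(-1)^{z(U)}}{3/2+z(U)}=\int_0^1t^{1/2}\Big(\frac{1-t}2\Big)^d dt\ge\frac{2^{-d}}{(d+1)(d+2)}\ge12^{-d},$$

$$\pi=\Big(\frac{2KM}N\Big)^d\le\frac\gamma4,\qquad\epsilon=\frac\gamma{60}\min\{M^{-1/2},(T\pi)^{-1/2}\}.$$

*Rewards.* Let $\varphi(A)=\mathbf 1\{N\in A\}/(3/2+z(A\setminus\{N\}))$. If $N\notin A$, then $R(A,v)<1/3$. If $N\in A$, then

$$R(A,v)-\frac13=\frac{2\epsilon s/3}{3/2+z(A\setminus\{N\})+\epsilon s}\in\Big[\tfrac23\epsilon\,(s\varphi(A)-\epsilon),\ \tfrac23\epsilon\,s\varphi(A)\Big].$$

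Under $P_U$, the expected regret in period $t$ against $U\cup\{N\}$ is therefore at least

$$\tfrac23\epsilon\big(\gamma-\epsilon-\mathbb E_U[s\varphi(A_t)]\big).\tag{5}$$

*Information in one epoch.* After each period, also reveal the bits of the offered products. Condition on the observations from earlier epochs, and let $h$ be the transcript of the current epoch. Say that $h$ *covers* $U$ if it reveals every bit in $U$. A transcript covers at most a fraction $\pi$ of the sets $U$.

Let $P_\pm$ be the laws of $h$ under $P_0$ given $s=\pm1$, and put $\mu(h)=\mathbb E_0[s\mid h]$. Then $P_\pm(h)=P_0(h)(1\pm\mu(h))$. In each period the likelihood ratios between $P_+$ and $P_-$ are within $8\epsilon$ of one. Since $64\epsilon^2M\le1$,

$$\mathbb E_0\frac{\mu^2}{1-|\mu|}\le\frac{\chi^2(P_+\|P_-)+\chi^2(P_-\|P_+)}4\le\frac{(1+64\epsilon^2)^M-1}2\le64\epsilon^2M.$$

If $h$ does not cover $U$, an unrevealed fair bit makes $P_U(h,s)=P_0(h,s)$. If it does, then $P_U(h)=P_0(h)(1+\mu(h)(-1)^{z(U)})$. Using $D_{\rm KL}\le\chi^2$ and summing over epochs, the divergence for the whole horizon averages to at most $64\epsilon^2T\pi$. By (4), the average $P_U$-probability that a given epoch covers $U$ is at most $\pi+6\epsilon\sqrt{T\pi}$.

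The quantity $\varphi(A_t)\in[0,1]$ is determined by the transcript. Transcripts that do not cover $U$ thus contribute at most $\mathbb E_0|\mu|\le8\epsilon\sqrt M$ to $\mathbb E_U[s\varphi(A_t)]$, whatever the earlier observations were. The average of (5) is at least

$$\tfrac23\epsilon\big(\gamma-\epsilon-8\epsilon\sqrt M-\pi-6\epsilon\sqrt{T\pi}\big)\ge\gamma\epsilon/3.$$

Summing over the $T$ periods completes the proof. ∎

**Proof of the lower bound in Theorem 4.** The derivative $g^{(K)}$ is non-zero at some interior point. Hence there are $0\le b<b+h\le1$ for which

$$\gamma=2^{-K}\sum_{l=0}^K(-1)^l\binom Kl g(Kb+lh)\ne0.$$

Independently in each epoch set $v_i=b+hz_i$. Under $P_0$, the vector $z$ is uniform on $\{0,1\}^N$. Under $P_U$, for a $K$-set $U$, it has density $1+\delta\operatorname{sgn}(\gamma)(-1)^{z(U)}$. The mean reward of $U$ then exceeds that of every other $K$-set by $\delta|\gamma|$. A batched learner's sets are independent of the current $z$, so it loses this amount whenever it does not play $U$.

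Reveal the values of all played arms. An epoch covers at most a fraction $\pi=(KM/N)^K\le1/2$ of the sets $U$. For $\delta\le1/2$, it contributes divergence $-\frac12\log(1-\delta^2)\le\delta^2$ if it covers $U$, and zero otherwise. Take $\delta=\min\{\frac12,\frac14\sqrt{M/(T\pi)}\}$. By (4), on average at least a quarter of the epochs fail to cover $U$. The regret is at least $\delta|\gamma|T/4$. ∎

## 3 Proof of Lemma 1

Until the last step of the proof, assume that the values equal a single vector $v$ throughout the block. Write $f(A)=g(v(A))$, and set

$$\kappa=\frac1{4B^2},\qquad\varepsilon=\frac1{192B^6},\qquad\lambda=2^{13}B^{14}.$$

**Noisy comparisons.** A *sign* for a pair $(A,A')$ takes two periods. Play $A$ and then $A'$, observe $r$ and $r'$, and draw $\xi\in\{\pm1\}$ with mean $(r'-r)/2$. Given the history before these two periods, $\xi$ has mean $\Delta/2$, where $\Delta=f(A')-f(A)$. The procedure uses feedback only through signs.

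Let $m$ be the least odd integer with $m\ge36\lambda^2$. Let $q=\lceil\log_{4/3}(1+\lambda)\rceil$ and $a=2^{-q}$. A *duel* for $(A,A')$ draws $q$ groups of $m$ signs, and *accepts* if every group has a positive majority. Write its acceptance probability as $aW(\Delta)$, and define

$$b(\Delta)=\Delta\,(W(\Delta)-1),\qquad\psi(\Delta)=\Delta+(1-\kappa)b(\Delta).$$

**Lemma 3.** *For $|\Delta|\le1$ and $w\ge B^{-2}$,*

$$b(\Delta)\ge\frac{\Delta^2}2,\qquad\psi(\Delta)\ge w\Delta+\kappa\Delta^2-\frac{2(w-1)^2}{\kappa\lambda}.$$

**Proof.** Write $m=2k+1$, and let $\mu(y)$ be the mean of the majority of $m$ independent signs with mean $y$. This function is odd and increasing. For $0\le y\le m^{-1/2}$,

$$\mu'(y)=m\binom{2k}k4^{-k}(1-y^2)^k\ge\frac m{4\sqrt k}\ge\frac{\sqrt m}3.$$

Thus $\mu(y)\ge\frac13\min\{1,\sqrt m\,y\}$ for $y\ge0$. Since $W(\Delta)=(1+\mu(\Delta/2))^q$, our choices of $m$ and $q$ give

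$$W(\Delta)\ge1+\lambda\Delta,\qquad W(-\Delta)\le1/W(\Delta)\qquad(0\le\Delta\le1).$$

Consequently $b(\Delta)\ge\lambda\Delta^2/(1+\lambda|\Delta|)\ge\Delta^2/2$, and $b(\Delta)\ge\lambda\Delta^2$ when $\Delta\ge0$.

If $\Delta\le-1/(\kappa\lambda)$, then $W(\Delta)\le\kappa$. In this case $\psi(\Delta)\ge2\kappa\Delta$ and $w\Delta\le4\kappa\Delta$, which proves the second claim. Otherwise $(1-\kappa)b(\Delta)\ge\kappa\lambda\Delta^2/4$. The claim then follows from $\lambda\ge8$ and

$$(w-1)\Delta\le\frac{\kappa\lambda\Delta^2}8+\frac{2(w-1)^2}{\kappa\lambda}.\qquad∎$$

**An exchange inequality.** The next lemma bounds the advantage of any comparator by a sum over individual arms. Each arm is compared with a common *pivot* $J$. For a $K$-set $S$ and arms $J\in S$, $I\notin S$, put

$$\Delta_i=f(S+i-J)-f(S)\quad(i\notin S),\qquad\Delta'_j=f(S+I-j)-f(S+I-J)\quad(j\in S).$$

The auxiliary arm $I$ lets us compare two members of $S$ while playing only sets of size $K$.

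**Lemma 4.** *For every $K$-set $S^\star$,*

$$f(S^\star)-f(S)\le\sum_{i\in S^\star\setminus S}\psi(\Delta_i)+\sum_{j\in S\setminus S^\star}\big(\psi(\Delta'_j)+\varepsilon\Delta_I^2\big).$$

**Proof.** Let $d=|S^\star\setminus S|\le B$, and list the $2d$ arguments of $\psi$ as $D_1,\dots,D_{2d}$. Let $h_k$ be the corresponding value difference, which is $v_i-v_J$ or $v_J-v_j$. Put $h_0=v_I-v_J$. Then $\sum_{k\ge1}h_k=v(S^\star)-v(S)$.

By the mean value theorem, $f(S^\star)-f(S)=g'(\zeta)\sum_{k\ge1}h_k$ and $D_k=g'(\zeta_k)h_k$, where

$$|\zeta-v(S)|\le\sum_{k\ge1}|h_k|,\qquad|\zeta_k-v(S)|\le|h_k|+|h_0|.$$

Hence $f(S^\star)-f(S)=\sum_kw_kD_k$ with $w_k=g'(\zeta)/g'(\zeta_k)\ge B^{-2}$. Regularity gives $|w_k-1|\le B^3(2\sum_l|D_l|+|\Delta_I|)$, and so

$$\sum_k(w_k-1)^2\le32B^8\sum_kD_k^2+4dB^6\Delta_I^2.$$

Since $2/(\kappa\lambda)=2^{-10}B^{-12}$, it follows that

$$\frac2{\kappa\lambda}\sum_k(w_k-1)^2\le\kappa\sum_kD_k^2+d\varepsilon\Delta_I^2.$$

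Now sum the second inequality of Lemma 3 over $k$. ∎

**The procedure.** Let $\theta=\kappa a/(136B^5)$. For a positive integer $n$, put

$$n_0=n\big(2mq(n+2)+8\big),\qquad\Gamma=8B^3n_0^2,\qquad M_0=64B^4n_0\Gamma.$$

Choose the least $n$ satisfying

$$16B^3\Gamma(1+\theta)^{-(n-1)}\le\kappa a/8.\tag{6}$$

The quantities $m,q,1/a,1/\theta$ are at most $B^C$, and $\Gamma$ grows only polynomially in $n$. Hence $n$ and $M_0$ are at most $B^C$ as well.

Let $p$ be the distribution on $\{0,\dots,n-1\}$ with $p_s\propto(1+\theta)^{-s}$. Then $p_{n-1}\le(1+\theta)^{-(n-1)}$ and $p_{s-1}-p_s=\theta p_s$. Every real sequence with $F_0=0$ therefore satisfies

$$\sum_{s<n}p_s(F_{s+1}-F_s)=\theta\sum_{s<n}p_sF_s+p_{n-1}F_n.\tag{7}$$

For a $K$-set $S$, define

$$\rho_S=\sum_{i\notin S}x_i=\sum_{j\in S}(1-x_j)\in(0,K].$$

Let $\alpha_S(i)=x_i/\rho_S$ for $i\notin S$, and $\beta_S(j)=(1-x_j)/\rho_S$ for $j\in S$. These are probability distributions, and as vectors they satisfy

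$$\rho_S(\alpha_S-\beta_S)=x-\mathbf 1_S.\tag{8}$$

Draw a $K$-set $S_0$ with $\mathbb E\mathbf 1_{S_0}=x$, for example by systematic sampling (Madow, 1949). Then perform steps $s=0,\dots,n-1$, each lasting $n_0/n$ periods. In step $s$, write $S=S_s$. With probability $1-\rho_S/K$ the step is *idle*: play $S$ throughout and set $S_{s+1}=S$. Otherwise it is *active* and has three parts.

1. **Choose a pivot.** Draw $I\sim\alpha_S$ and $J_0\sim\beta_S$. For $l=0,\dots,n-1$, draw $j'\sim\beta_S$ and run a duel for $(S+I-J_l,\ S+I-j')$. Set $J_{l+1}=j'$ if it accepts, and $J_{l+1}=J_l$ otherwise. Draw $\nu'\sim p$ and set $J=J_{\nu'}$.

2. **Move.** Draw $i\sim\alpha_S$ and $j\sim\beta_S$. Run duels for $(S,\ S+i-J)$ and $(S+I-J,\ S+I-j)$, with acceptance indicators $\chi$ and $\chi'$. Set $S_{s+1}=S+i-J$ if $\chi=1$, and $S_{s+1}=S$ otherwise.

3. **Estimate.** Draw one further sign for each of these two pairs, called $\xi$ and $\xi'$. Draw two signs $\xi_1,\xi_2$ for $(S,\ S+I-J)$. Record
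$$Z=2\xi\big(\kappa+(1-\kappa)\chi/a\big),\qquad Z'=2\xi'\big(\kappa+(1-\kappa)\chi'/a\big)+4\varepsilon\xi_1\xi_2.$$

All draws use fresh randomness. After the search, draw $\nu\sim p$ and play $S_\nu$ in the remaining $\ell-n_0$ periods. If step $\nu$ was idle, return $G=0$. Otherwise, using the variables of step $\nu$, return

$$G=\ell K\Big(\frac{Z}{x_i}e_i-\frac{Z'}{1-x_j}e_j\Big).$$

We have $|Z|,|Z'|\le3/a$. Given $(S,I,J,i,j)$, their means are $\psi(\Delta_i)$ and $\psi(\Delta'_j)+\varepsilon\Delta_I^2$.

**The search has second-order cost.** Put

$$c=\langle x,v\rangle,\qquad\sigma^2=\min_{z\in\mathbb R}\sum_ky_k(v_k-z)^2.$$

Call a random set *tracked* if, for fixed indices, it is one of the following:

- a played set $A_t$ with $t\le n_0$;
- a state $S_s$ with $s\le n$;
- the set $S_s+I-J_l$ of step $s$, interpreted as $S_s$ when that step is idle.

**Lemma 5.** *Every tracked set $A$ satisfies $|\mathbb Ef(A)-g(c)|\le\Gamma\sigma^2$. Moreover, $\mathbb E(v(S_0)-c)^2\le4K\sigma^2$.*

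**Proof.** Let $P$ be the joint law of the internal draws and the signs. Let $P_0$ be their law when every sign is replaced by an independent fair sign.

Under either law, a given scheduled draw from $\alpha_S$ takes place and equals $k$ with probability at most $x_k/K$. For a draw from $\beta_S$, the bound is $(1-x_k)/K$. There are fewer than $n_0$ scheduled draws of each kind. An arm can enter or leave only by being drawn, so

$$\Pr(k\in A)\le n_0x_k,\qquad\Pr(k\notin A)\le n_0(1-x_k).$$

Thus $\mathbb E|\mathbf 1_A(k)-x_k|\le2n_0y_k$. The vector $\mathbf 1_A-x$ has sum zero and $\ell_1$ norm at most $2K$. By Cauchy–Schwarz, for every $z$,

$$(v(A)-c)^2\le2K\sum_k|\mathbf 1_A(k)-x_k|(v_k-z)^2.$$

Under both laws we obtain $\mathbb E(v(A)-c)^2\le4Kn_0\sigma^2$. For $S_0$, the same calculation holds with $1$ in place of $n_0$.

Under $P_0$, duel outcomes are independent of the arms involved. In an active step from $S$, every $J_l$ therefore has law $\beta_S$, and so does $J$. By (8), each tracked set $A$ formed in step $s$, including $S_{s+1}$, satisfies

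$$\mathbb E_0[\mathbf 1_A\mid S_s]=\mathbf 1_{S_s}+\tau(x-\mathbf 1_{S_s})$$

for a constant $\tau\in\{0,a/K,1/K\}$. Induction on $s$ gives $\mathbb E_0v(A)=c$.

A sign with mean $\Delta/2$ has divergence at most $\Delta^2/4$ from a fair sign. The chain rule and $g'\le B$ give

$$D_{\rm KL}(P\|P_0)\le\frac{B^2}2\sum_{t\le n_0}\mathbb E(v(A_t)-c)^2\le2B^2Kn_0^2\sigma^2.$$

Factor $dP-dP_0=(\sqrt{dP}+\sqrt{dP_0})(\sqrt{dP}-\sqrt{dP_0})$ and apply Cauchy–Schwarz. This yields

$$|\mathbb Ev(A)-c|\le\sqrt{16Kn_0\sigma^2\,D_{\rm KL}(P\|P_0)}\le6BKn_0^{3/2}\sigma^2.$$

Taylor expansion at $c$ now gives

$$|\mathbb Ef(A)-g(c)|\le(6B^2Kn_0^{3/2}+2BKn_0)\sigma^2\le\Gamma\sigma^2.\qquad∎$$

**The search pays for the non-linearity.** From now on $S=S_\nu$, and $I,J,i,j$ are the variables of step $\nu$. For a function $Q$ of that step, write

$$\mathbb E_\rho Q=K\,\mathbb E[Q\,\mathbf 1\{\text{step $\nu$ is active}\}]=\mathbb E\big[\rho_S\,\mathbb E(Q\mid S,\text{active})\big].$$

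**Lemma 6.**
$$\mathbb E_\rho\big[\psi(\Delta_i)+\psi(\Delta'_j)+\varepsilon\Delta_I^2\big]\le-\frac{\sigma^2}{32B^4}.$$

**Proof.** Define

$$X_1=\mathbb E_\rho\Delta_i,\quad X_2=\mathbb E_\rho\Delta'_j,\quad Y_1=\mathbb E_\rho b(\Delta_i),\quad Y_2=\mathbb E_\rho b(\Delta'_j).$$

Let $X=X_1+X_2$ and $Y=Y_1+Y_2$. By Lemma 3, $Y_1,Y_2\ge0$. We will show that $X+Y\le\kappa Y/4$.

*Second moments.* Put $h=v_i-v_J$, $h'=v_J-v_j$ and $h_0=v_I-v_J$. Lemma 3 and $g'\ge1/B$ give

$$\mathbb E_\rho(h^2+h'^2)\le2B^2Y,\qquad\mathbb E_\rho(v_i-v_j)^2\le4B^2Y,\qquad\mathbb E_\rho h_0^2\le12B^2Y.\tag{9}$$

The last bound uses $h_0=(v_I-v_j)-h'$ and the fact that $(I,j)$ and $(i,j)$ have the same law given $S$.

Given $S$, let $z$ be the mean of $v_i$ under $\alpha_S$. Since $i$ and $j$ are independent,

$$\rho_S\,\mathbb E[(v_i-v_j)^2\mid S,\text{active}]=\sum_{k\notin S}x_k(v_k-z)^2+\sum_{k\in S}(1-x_k)(v_k-z)^2\ge\sigma^2.$$

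Therefore

$$\sigma^2\le4B^2Y.\tag{10}$$

*The gain of the search.* Taylor expansion gives

$$\big|\Delta_i+\Delta'_j-g'(v(S))(v_i-v_j)\big|\le\tfrac B2(h^2+3h'^2+h_0^2).$$

By (8), $\rho_S\mathbb E[v_i-v_j\mid S,\text{active}]=c-v(S)$. Together with (9), Jensen's inequality and $\rho_S\le B$, this shows

$$\mathbb E[g'(v(S))(c-v(S))]\ge X-9B^3Y,\qquad\mathbb E(c-v(S))^2\le4B^3Y.$$

Expanding $g(c)$ at $v(S)$ yields $g(c)\ge\mathbb Ef(S)+X-(9B^3+2B^4)Y$. Expanding $f(S_0)$ at $c$, and using Lemma 5 and (10), yields $\mathbb Ef(S_0)\ge g(c)-8B^4Y$. Since $B\ge2$,

$$\mathbb Ef(S)-\mathbb Ef(S_0)\le-(X+Y)+16B^4Y.\tag{11}$$

*The chain of states.* Apply (7) to $F_s=\mathbb Ef(S_s)-\mathbb Ef(S_0)$. In an active step, $f$ changes by $\Delta_i$ with probability $aW(\Delta_i)$. The left side of (7) is therefore $(a/K)(X_1+Y_1)$. Lemma 5 gives $F_n\le2\Gamma\sigma^2$. By (11),

$$X_1+Y_1\le\frac{K\theta}a\big(-(X+Y)+16B^4Y\big)+\frac{2K}ap_{n-1}\Gamma\sigma^2.\tag{12}$$

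*The chain of pivots.* Apply (7) to $F_l=\mathbb E_\rho[f(S+I-J_l)-f(S+I-J_0)]$. The fresh arm $j$ has the same conditional law as the proposal at position $\nu'$, so the left side is $a(X_2+Y_2)$. Given $(S,I)$, it also has the same law as $J_0$, so $\sum_lp_lF_l=-X_2$. Lemma 5, averaged over the independent index $\nu$, gives $F_n\le2K\Gamma\sigma^2$. Hence

$$(a+\theta)(X_2+Y_2)\le\theta Y_2+2Kp_{n-1}\Gamma\sigma^2.$$

The right side is non-negative, so

$$X_2+Y_2\le\frac\theta aY+\frac{2K}ap_{n-1}\Gamma\sigma^2.\tag{13}$$

Add (12) and (13). By (10), (6) and the choice of $\theta$,

$$\Big(1+\frac{K\theta}a\Big)(X+Y)\le\frac{17B^5\theta}aY+\frac{16B^3\Gamma p_{n-1}}aY\le\frac\kappa4Y.$$

Thus $X+Y\le\kappa Y/4$. By (9), $\varepsilon\mathbb E_\rho\Delta_I^2\le12\varepsilon B^4Y=\kappa Y/4$. The quantity in the lemma is therefore

$$X+(1-\kappa)Y+\varepsilon\mathbb E_\rho\Delta_I^2\le-\frac\kappa2Y\le-\frac{\sigma^2}{32B^4},$$

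where the last inequality is (10). ∎

**Completing the proof for constant values.** Given $S$, the step is active with $i=k$ with probability $x_k/K$ for $k\notin S$. It is active with $j=k$ with probability $(1-x_k)/K$ for $k\in S$. It follows that

$$|G_k|\le\frac{3\ell K}{ay_k},\qquad\mathbb EG_k^2\le\frac{9\ell^2K}{a^2y_k},\qquad|\mathbb EG_k|\le\frac{3\ell}a.$$

These bounds do not require constant values. They give (2) with $H=60B^3M_0^2/a$.

Let $u=\mathbb E[G\mid S]/\ell$. Its coordinates are

$$u_k=\begin{cases}\mathbb E[\psi(\Delta_k)\mid S,\text{active}],&k\notin S,\\ -\mathbb E[\psi(\Delta'_k)+\varepsilon\Delta_I^2\mid S,\text{active}],&k\in S.\end{cases}$$

Averaging Lemma 4 over $(I,J)$ gives $f(S^\star)-f(S)\le\langle u,\mathbf 1_{S^\star}-\mathbf 1_S\rangle$. By (8), $\mathbb E\langle u,x-\mathbf 1_S\rangle$ is exactly the quantity bounded in Lemma 6. Hence

$$\ell\big(f(S^\star)-\mathbb Ef(S)\big)\le\langle\mathbb EG,\mathbf 1_{S^\star}-x\rangle-\frac{\ell\sigma^2}{32B^4}.$$

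By Lemma 5, each of the $n_0$ search periods has expected reward at least $\mathbb Ef(S)-2\Gamma\sigma^2$. The search thus adds at most $2n_0\Gamma\sigma^2$ to the regret. Since $\ell\ge M_0=64B^4n_0\Gamma$, the negative term absorbs this cost. This proves (3) when $\omega=0$.

**Changing values.** Compare the actual run with a run in which the vector is frozen at $v_1$. Every mean reward differs by at most $B^2\omega$. There are at most $M_0$ signs, so the two runs can be coupled to have identical draws and signs except with probability $M_0B^2\omega$. The left side of (3) therefore changes by at most $2M_0(2+M_0)B^2\omega$.

For the right side, the importance weights cancel the sampling probabilities in both runs:

$$\frac{\mathbb EG_k}\ell=\mathbb E\Big[\mathbf 1\{k\notin S\}\,\mathbb E(Z\mid\nu,S,\text{active},i=k)-\mathbf 1\{k\in S\}\,\mathbb E(Z'\mid\nu,S,\text{active},j=k)\Big].$$

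Each of the two terms is the mean of a variable bounded by $3/a$ in a modified run. In that run $\nu$ is drawn first, step $\nu$ is forced to be active, and the indicated draw is forced to equal $k$ whenever this is admissible. The same coupling applies to the modified runs. Thus $\mathbb EG_k$ changes by at most $24M_0^2B^2\omega/a$.

Since $\|\mathbf 1_{S^\star}-x\|_1\le2B$, the changes to the two sides of (3) total at most $H\omega$. This completes the proof of Lemma 1. ∎

## 4 Conclusion and future directions

For regular links, the $\sqrt{N^KT}$ lower bound depends on the adversary being able to change its values before the learner can react. A persistence length independent of $N$ and $T$ restores the stochastic rate. Without epochs, the additional regret is proportional to the total variation until the adversarial rate is reached. Repeated observation of the same vector does not suffice for this, as Theorem 4 shows. The learner must act on those observations while the vector lasts.

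Several questions remain open. Our threshold $M_0$ is a polynomial of high degree, and we do not determine the regret for $1<M<M_0$. In particular, we do not know whether an absolute constant suffices for the MNL link. For unequal profits, Theorem 3 shows that the required persistence is nearly linear in $N$, but its two regret bounds differ by a factor $\widetilde O_K(\sqrt N)$ for large $T$. Finally, the variation model assumes a sequence fixed in advance, and our argument does not cover an adversary that reacts within a block.
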